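# Conditional Risk Minimization at a Doubly Logarithmic Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many observations of a stochastic process are needed to find a predictor of nearly minimal conditional risk, when the only assumption is that similar histories have similar risks. Without mixing or densities, existing guarantees depend on the sequential complexity of the hypothesis class $\mathcal H$, which can be of order $\log|\mathcal H|$ even in VC dimension one. We show that the right dependence is $\log\log|\mathcal H|$. If $\mathcal H$ has VC dimension $V$ and the conditional risk stays within $\delta$ of an unknown function, then $n\ge \mathrm{poly}(V,\log\log|\mathcal H|)$ observations give excess risk of order
$$\min\Big\{V,\ 1+\frac{\log\log|\mathcal H|}{\log n}\Big\}\,\delta+\sqrt{\frac{V\log n}{n}} .$$
The double logarithm and the factor in front of $\delta$ are both necessary. As a consequence, ReLU networks and all other semi-algebraic classes admit conditional risk minimization with polynomial dependence on their size, without stationarity, mixing or densities.

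## 1 Introduction

For independent data, the number of examples needed to learn a hypothesis class is set by its VC dimension, however many hypotheses the class contains. Data that arrive over time are seldom independent. A fraud filter, for instance, sees transactions that react to earlier ones, and the best rule for the next transaction depends on what has just happened. The natural objective is then the *conditional risk*, the expected loss on the next observation given the past.

Zimin and Lampert (2015) proposed to minimize it by pooling the observations that followed histories similar to the current one. This makes sense under their *robustness* assumption, which says that similar histories have similar conditional risks. Their proof also needs stationarity, mixing and bounds on the density. We study what robustness achieves on its own.

There are two obstacles. First, the pooled observations only have similar risks. Their distributions can be mutually singular and can depend on each other in any way, and empirical risk minimization then fails. Second, the usual tool for such data, sequential complexity, can be as large as $\log_2|\mathcal H|$ for a set of thresholds and is infinite for linear classifiers.

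We contribute:

- a **learning guarantee with $\log\log|\mathcal H|$ in place of $\log|\mathcal H|$**, for every finite class of bounded VC dimension,
- **matching lower bounds**, which determine the optimal trade-off between the sample size and the variation of the conditional risk,
- **polynomial bounds for all semi-algebraic classes**, including ReLU networks, that hold at every step of every robust process.

To our knowledge, no doubly logarithmic guarantee for this problem was known before.

## 2 Risk minimization

We observe a process $z_1,z_2,\dots$ in a standard Borel space $\mathcal Z$ and write $z_i^j=(z_i,\dots,z_j)$. For a measurable loss $\ell:\mathcal H\times\mathcal Z\to\{0,1\}$, the conditional risk at time $t\ge0$ is
$$R_t(h)=\mathbb E\big[\ell(h,z_{t+1})\mid z_1^t\big],$$
computed from a regular conditional distribution. A learner, which may be randomized, maps $z_1^N$ to some $h_N\in\mathcal H$. Its *excess risk* is $R_N(h_N)-\inf_hR_N(h)$.

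Throughout, $V\ge1$ bounds the VC dimension of $\{\ell(h,\cdot):h\in\mathcal H\}$. In binary classification this is the VC dimension of $\mathcal H$. Losses in $[0,1]$ reduce to binary ones: attach an independent uniform $u\in[0,1]$ to each observation and use $\mathbb I[\ell(h,z)>u]$. The risks are unchanged and $V$ becomes the pseudo-dimension. Logarithms are natural, and $C,c>0$ are absolute constants that may change from line to line.

**Definition 1.** A process in $\mathcal Z=[0,1]^k$ is *$(d,L_R,\gamma)$-robust* if there is a measurable $\bar R:\mathcal H\times\mathcal Z^d\to[0,1]$, $L_R$-Lipschitz in its second argument for the maximum norm, such that almost surely
$$|R_t(h)-\bar R(h,z_{t-d+1}^t)|\le\gamma\qquad\text{for all }h\text{ and }t\ge d .$$

For a Markov process of order $d$ and $\gamma=0$, this is the robustness of Zimin and Lampert. In general, $\gamma$ measures the influence of the older past, in the spirit of the approximately Markov processes of Caires and Ferreira (2005).

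Pooling the observations that follow similar histories produces a process of the following kind.

**Definition 2.** Let $\theta:\mathcal H\to[0,1]$ be measurable. A process is *$(\theta,\delta)$-stable* if almost surely $|R_t(h)-\theta(h)|\le\delta$ for all $h$ and $t\ge0$. It is *$\delta$-stable* if this holds for some $\theta$.

For a stable process, the excess risk of $h$ and $\theta(h)-\inf\theta$ differ by at most $2\delta$. We first solve the problem for stable processes and then return to robust ones.

## 3 Related work

One line of work recovers VC-type bounds by limiting the dependence. It includes the blocking method of Yu (1994), its non-stationary version by Hanneke and Yang (2019), and the kernel estimator of Zimin and Lampert (2015). Mohri and Muñoz Medina (2012) compare distributions only through their risks, as we do, but their observations are independent.

A second line allows arbitrary dependence and is the closest to ours. Kuznetsov and Mohri (2015) and Zimin and Lampert (2017, 2018) bound the conditional risk by discrepancies between time steps and by sequential covering numbers. For a $\delta$-stable process this approach gives $O(\delta+\sqrt{\mathrm{Ldim}/n})$, where $\mathrm{Ldim}$ is the Littlestone dimension (Littlestone, 1988; Alon et al., 2021). For thresholds, $\mathrm{Ldim}=\lfloor\log_2|\mathcal H|\rfloor$. Dawid and Tewari (2022) show that a finite Littlestone dimension is necessary when the process is unrestricted.

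A third line restricts the conditional distributions. They may be dominated by one measure (Haghtalab et al., 2021; Blanchard, 2025; Blanchard et al., 2026), belong to a given family (Blanchard and Kpotufe, 2025), or come with a simulator (Voitovych et al., 2026). Stability provides none of these. In particular, $\theta$ is unknown, so no single distribution is excluded in advance.

Several of our tools are borrowed. Covering the class under a reference distribution is the basic step of smoothed online learning. Producing a list and then validating it is a standard strategy, see Hopkins et al. (2022). Running one learner per group of similar histories follows Zimin and Lampert (2018). A trade-off of the same doubly logarithmic shape occurs in nearest neighbor search in $\ell_\infty$ (Indyk, 2001).

## 4 Results

In this section $n\ge2$, $0<\eta\le1/2$ and $\Lambda=\log(n/\eta)$. Finite classes are assumed to have $|\mathcal H|\ge16$, which can be arranged by repeating hypotheses.

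**Theorem 1.** *Let $\mathcal H$ be finite. For an integer $2\le s\le n$, put*
$$J=\Big\lceil\frac{\log\log|\mathcal H|}{\log s}\Big\rceil,\qquad A=\min\Big\{J,\ \frac{V\log n}{\log s}\Big\}.$$
*There is a learner, which knows neither $\theta$ nor $\delta$, such that for every $(\theta,\delta)$-stable process, with probability at least $1-\eta$,*
$$\theta(h_n)-\min\theta\le C\Big(A\delta+\frac{A\,s^2V^2J\Lambda^3}{n}+\sqrt{\frac{V\Lambda}{n}}\Big).\tag{1}$$
*In particular, let $\kappa=1+\log\log|\mathcal H|/\log n$. If $n\ge\kappa^4(V\Lambda)^{10}$, then $s=\lceil n^{1/8}\rceil$ gives*
$$\theta(h_n)-\min\theta\le C\Big(\min\{V,\kappa\}\,\delta+\sqrt{\frac{V\Lambda}{n}}\Big).\tag{2}$$

With $s=2$ and negligible $\delta$, accuracy $\varepsilon$ takes
$$\frac{V}{\varepsilon^2}+\frac{V^3\log\log|\mathcal H|}{\varepsilon}$$
observations, up to logarithms of this quantity and of $1/\eta$.

Our lower bounds hold for binary classification, even if the learner may output classifiers outside $\mathcal H$.

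**Theorem 2.**

*(a) For every $m\ge1$ there is a class with $V\le2$ and $|\mathcal H|=2^{4^m}$ with the following property. For every $n$ and every learner, some stationary $2^{-2^m}$-stable process forces an expected excess risk of at least $\frac18\min\{1,\frac m{2n}\}$ at time $n$.*

*(b) For all $j\ge1$, $n\ge2$ and $\delta>0$ there is a class with $V\le2j$ and $\log|\mathcal H|\le n^{4j}$ with the following property. For every learner, some stationary $\delta$-stable process forces an expected excess risk of at least $\frac18\min\{1,j\delta\}$ at time $n$.*

By (a), order $\log\log|\mathcal H|$ observations are necessary. Given bounds $V\ge2$ and $\log|\mathcal H|\ge n^4$, we can take $j$ of order $\min\{V,\kappa\}$ in (b), so the first term of (2) is optimal up to a constant. The second term is optimal up to $\sqrt\Lambda$ already for i.i.d. data (Devroye et al., 1996, Chapter 14).

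Together, the two theorems show a phase transition in the worst-case sample complexity for small accuracy $\varepsilon$:

- If $\delta\le c\varepsilon/V$, it is polynomial in $V$, $1/\varepsilon$ and $\log\log|\mathcal H|$, by (2).
- If $C\varepsilon/V\le\delta\le c\varepsilon$, it equals $(\log|\mathcal H|)^{\Theta(\delta/\varepsilon)}$ up to such a polynomial. To see this, take $s=\lceil(\log|\mathcal H|)^{C\delta/\varepsilon}\rceil$ in (1) and $j=\lceil16\varepsilon/\delta\rceil$ in (b).

The double logarithm also gives access to infinite classes.

**Definition 3.** A class is *semi-algebraic with $p$ parameters and complexity $\sigma\ge3$* if $\mathcal H=\mathbb R^p$, $\mathcal Z\subseteq\mathbb R^k$, and $\ell(w,z)$ is a Boolean function of the signs of at most $\sigma$ polynomials in $(w,z)$ of degree at most $\sigma$.

For such classes we may take $V\le Cp\log\sigma$ (Goldberg and Jerrum, 1995). ReLU networks with $p$ unrestricted real weights and the $0/1$-loss have $\log\sigma\le Cp$, as one sees by listing the activation patterns.

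**Theorem 3.** *For a semi-algebraic class and $n\ge(p\Lambda\log\sigma)^C$, there is a learner such that for every $(\theta,\delta)$-stable process, with probability at least $1-\eta$,*
$$\theta(h_n)-\inf\theta\le C\big(p\delta+\sqrt{V\Lambda/n}\big).$$

To return to robust processes, cut $\mathcal Z^d$ into $M=b^{-kd}$ cubes of side $b$, where $1/b$ is an integer. Let $n_N$ count the times $t\in[d,N-1]$ at which $z_{t-d+1}^t$ lies in the same cube as $z_{N-d+1}^N$. Put
$$(A_0,\Gamma)=\begin{cases}\big(\min\{V,\log\log|\mathcal H|\},\ V\log\log|\mathcal H|\big)&\text{for a finite class,}\\ (p,\ p\log\sigma)&\text{for a semi-algebraic class.}\end{cases}$$

**Corollary 1.** *There is a learner such that for every $(d,L_R,\gamma)$-robust process, with probability at least $1-\eta$, simultaneously for all $N>d$,*
$$R_N(h_N)-\inf_hR_N(h)\le C\Big(A_0(\gamma+L_Rb)+\sqrt{\frac{V\Lambda_N}{n_N+1}}+\frac{(\Gamma\Lambda_N)^C}{n_N+1}\Big),$$
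*where $\Lambda_N=\log(MN/\eta)$. If the process is also stationary, $N\ge\max\{2d,M\}$ and $\eta=1/N$, then the expected excess risk at time $N$ is at most*
$$C\Big(A_0(\gamma+L_Rb)+\sqrt{\frac{VM\log N}{N}}+\frac{M(\Gamma\log N)^C}{N}\Big).$$

For example, for a stationary Markov process of order $d$ with Lipschitz conditional risk, the best choice of $b$ gives the rate $(\log N/N)^{1/(kd+2)}$. The constant involves no mixing rate and no density.

### Proof of Theorem 1

The plan is to replace the best hypothesis by a substitute whose description is $s$ times shorter, and to do this $J$ times. A substitute that imitates its predecessor for a while must, by stability, remain almost as good forever. A counting argument keeps the $J$ small losses from adding up.

Two hypotheses *agree* on some observations if they have the same loss on each of them. We use two classical facts.

- (Sauer, 1972) The class realizes at most $(m+1)^V$ loss patterns on $m$ points.
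- (Haussler, 1995) Let $Q$ be a distribution and $0<\xi\le1$. A set of hypotheses, any two of which disagree with $Q$-probability more than $\xi$, has at most $e(V+1)(2e/\xi)^V$ elements.

Replacing each observation by its vector of losses preserves stability, so we may take $\mathcal Z$ finite. For a segment of $m$ observations, put
$$\lambda=\log(m+1)+4,\qquad a=4Vs,\qquad W=\lceil sV\lambda\rceil,\qquad T=\Big\lfloor\frac m{WJa}\Big\rfloor .$$
Assume $T\ge1$ and let $\tau=2\delta+\lambda/T$. We cut the segment into $W$ consecutive *windows*, each made of $Ja$ *blocks* of length $T$, and discard the remainder.

**Lemma 1.** *Let the process be $(\theta,\delta)$-stable. Let $g,h$ be determined by the observations before some block and by independent randomness. The probability that $\theta(h)>\theta(g)+\tau$ and yet $g,h$ agree on the block is at most $e^{-\lambda}$.*

*Proof.* Suppose $\theta(h)>\theta(g)+\tau$. At each step of the block, the conditional probability of a disagreement is at least $R_t(h)-R_t(g)>\lambda/T$. The block has $T$ steps. ∎

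The next lemma constructs the substitutes when the law of the data is known. It does not use stability.

**Lemma 2.** *Let $P$ be any law of $z_1^m$. For each block $B$ and level $0\le i\le J$ there is a map $\pi_{i,B}:\mathcal H\to\mathcal H$, which depends only on $P$ and on the observations before $B$, such that $\pi_{0,B}$ is the identity and:*

1. *$h$ and $\pi_{i,B}(h)$ agree on all observations before $B$.*
2. *The range of $\pi_{J,B}$ has at most $e^{3V\lambda}$ elements.*
3. *With $P$-probability at least $1-e^{-8}$, the following holds for all $i<J$, all blocks $B_0$ and all $h$ in the range of $\pi_{i,B_0}$. From $B_0$ on, there are fewer than $a$ blocks $B$ on which $h$ and $\pi_{i+1,B}(h)$ fail to agree.*

*Proof.* Put $\lambda_i=s^{J-i}\lambda$. Let $Q$ be the average of the laws of the $T$ observations in $B$, conditioned on the observations before $B$. Group the hypotheses by their loss patterns before $B$. For $i\ge1$, choose in each group a maximal subset whose members pairwise disagree with $Q$-probability more than $e^{-2\lambda_i}$. Let $\pi_{i,B}(h)$ be a member of this subset, in the group of $h$, that is nearest to $h$. This gives the first claim.

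By the bounds of Sauer and Haussler,
$$\log|\operatorname{range}\pi_{i,B}|\le V\log(m+1)+4V+2V\lambda_i\le3V\lambda_i .$$
This gives the second claim. The bound $3V\lambda_i$ also holds for $i=0$, because $\log|\mathcal H|\le s^J$.

Fix $i$ and $B_0$, and condition on the observations before $B_0$. This fixes the range of $\pi_{i,B_0}$. For a fixed $h$, a failure on a block has probability at most $Te^{-2\lambda_{i+1}}$ given everything before that block. There are at most $m/T$ blocks, so $a$ or more failures have probability at most
$$(me^{-2\lambda_{i+1}})^a\le e^{-4Vs\lambda_{i+1}} .$$
The range has at most $e^{3Vs\lambda_{i+1}}$ elements, and there are at most $m^2$ pairs $(i,B_0)$. As $Vs\ge2$, the union bound gives $m^2e^{-2\lambda}\le e^{-8}$. ∎

We now attach to the windows *anchors* $g_1,\dots,g_W\in\mathcal H$, starting from a minimizer $g_1$ of $\theta$. Call window $u$ *rigid* if every $h$ that has $\theta(h)\le\theta(g_u)+\tau$ and agrees with $g_u$ before the window also agrees with $g_u$ on the window.

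If window $u$ is rigid, set $g_{u+1}=g_u$. Otherwise, take the first violating $h$ in a fixed order and toss an independent coin. With probability $1/s$ we *jump* to $g_{u+1}=h$, and with the remaining probability we keep $g_{u+1}=g_u$. Thus $g_u$ is determined by $\theta$, $\tau$, the coins and the observations before window $u$.

**Lemma 3.** *Fix any sequence of observations. With probability at least $1-2e^{-4}$ over the coins, some window $u$ is rigid and satisfies $\theta(g_u)\le\min\theta+\tau V\lambda/\log s$.*

*Proof.* An *outcome* is the sequence of values of the coins that were actually tossed. Two different outcomes first differ at some window. The two anchors chosen after that window disagree on it, and all later anchors inherit their patterns on it. Hence different outcomes give $g_{W+1}$ different loss patterns. By Sauer's bound there are at most $(m+1)^V\le e^{V\lambda-4}$ outcomes.

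An outcome with more than $V\lambda/\log s$ jumps has probability at most $e^{-V\lambda}$. An outcome with no rigid window contains $W$ tosses, so it has probability at most $(1-1/s)^W\le e^{-V\lambda}$. Each of these two kinds therefore has total probability at most $e^{-4}$. Finally, a jump increases $\theta$ by at most $\tau$. ∎

**Lemma 4.** *There is a randomized map from $z_1^m$ to lists of at most $e^{4V\lambda}$ hypotheses with the following property. For every $(\theta,\delta)$-stable process, with probability at least $1/2$ the list contains an $h$ with*
$$\theta(h)\le\min\theta+\tau\min\{J,\ 1+V\lambda/\log s\}.\tag{3}$$

*Proof.* Consider the zero-sum game in which one player picks a deterministic map to such lists, and the other picks a triple $\omega$ consisting of $\theta$, $\delta$ and a $(\theta,\delta)$-stable law. The payoff is the probability that no member of the list satisfies (3). The first player has finitely many pure strategies. By the minimax theorem, it suffices to answer each finitely supported prior on $\omega$ by a map with average payoff at most $1/2$.

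Let $P$ be the marginal law of $z_1^m$ under the prior, and take the maps of Lemma 2. Our list is the union of the ranges of $\pi_{J,B}$ over all blocks. It has at most $me^{3V\lambda}\le e^{4V\lambda}$ elements, and it depends only on $P$ and the data. The constructions below use $\omega$, but they serve only for the analysis.

In every window $u$ we run the following *descent*. Start with $f=g_u$ at level $0$. If $f$ is at level $i<J$ at the start of a block $B$, the *candidate* is $f'=\pi_{i+1,B}(f)$. If $f$ and $f'$ agree on $B$, adopt $f'$ as the new $f$, at level $i+1$. Otherwise keep $f$.

We work on the intersection of three events:

- the event of Lemma 2,
- the event of Lemma 3,
- the event that the exception of Lemma 1 occurs in no block for either of the pairs $(g,h)=(f,f')$ and $(g,h)=(g_u,f')$.

Lemmas 1 and 3 apply conditionally on $\omega$. The intersection therefore has probability at least $1-e^{-8}-2e^{-4}-2me^{-\lambda}>1/2$.

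By Lemma 2, each level takes at most $a$ blocks. So every descent reaches level $J$ within its window and ends at a member of the list. Each adoption increases $\theta$ by at most $\tau$. The descent in the first window thus ends with $\theta(f)\le\min\theta+J\tau$.

Now take the rigid window $u$ of Lemma 3. We claim that throughout its descent, $\theta(f)\le\theta(g_u)+\tau$ and $f$ agrees with $g_u$ on all observations up to the end of the window. This is true at the start. Suppose $f'$ is adopted after block $B$. It agrees with $f$, and hence with $g_u$, both before $B$ and on $B$. The third event gives $\theta(f')\le\theta(g_u)+\tau$. Rigidity then extends the agreement with $g_u$ to the whole window, which proves the claim.

This descent therefore ends with $\theta(f)\le\min\theta+\tau(1+V\lambda/\log s)$. One of the two descents gives (3). ∎

*Proof of Theorem 1.* Let $r=\lceil\log_2(2/\eta)\rceil$ and $m=\lfloor n/(2r)\rfloor$. We have $r,\lambda\le C\Lambda$ and $WJa\le8s^2V^2J\lambda$. If $T=0$, the right side of (1) exceeds one for large enough $C$. Otherwise $\lambda/T\le Cs^2V^2J\Lambda^3/n$, and the factor multiplying $\tau$ in (3) is at most $CA$.

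Apply Lemma 4 to $r$ consecutive segments of length $m$ and merge the lists. Each segment is $(\theta,\delta)$-stable given the earlier ones. So with probability at least $1-\eta/2$, the merged list contains a hypothesis satisfying (3).

Output the member of the list with the least average loss on the remaining observations, of which there are at least $n/2$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\eta/2$ all these averages are within
$$\delta+\sqrt{\log(4re^{4V\lambda}/\eta)/n}$$
of the corresponding values of $\theta$. Since $A\ge1$, this proves (1).

For $s=\lceil n^{1/8}\rceil$ we have $J\le8\kappa$ and $A\le8\min\{V,\kappa\}$. The middle term of (1) is then at most $CV^3\kappa\Lambda^3n^{-3/4}$. When $n\ge\kappa^4(V\Lambda)^{10}$, this is at most $C\sqrt{V\Lambda/n}$, which proves (2). ∎

### Proof of Theorem 2

Both parts use the same type of class and process.

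*The class.* There are $j$ channels, each with $m$ rounds. In each round of each channel, a hypothesis $w$ assigns a *response* to every *challenge*. Challenges and responses range over finite sets with at least $q\ge4$ elements. A point of depth $t\le m$ is a transcript $x=(i;a_1,c_1,\dots,a_t,c_t)$ of challenges and responses in a channel $i$. The hypothesis $w$ *accepts* $x$, that is, labels it $1$, if each $c_r$ is its response to $a_r$. Every hypothesis rejects one additional dummy point. Our classes will have the following property.

> (U) Fix a challenge for each round of each channel. If $w$ is uniform in $\mathcal H$, then all its responses are independent and uniform.

*The process.* Fix $w^*\in\mathcal H$ and $\alpha\in(0,1]$ with $\alpha n\le m/2$. At each step, with probability $1-\alpha$, emit the dummy point with label $0$. Otherwise do the following.

1. Advance a counter $t$ cyclically in $\{1,\dots,m\}$, and draw new uniform challenges for round $t$ of all channels.
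2. Pick a channel uniformly, and form the transcript of $w^*$ for the current challenges of its rounds $1,\dots,t$.
3. With probability $1/2$, emit this transcript with label $1$. Otherwise replace its last response by an independent uniform one, and emit the result with label $0$.

The process is stationary if the initial counter and challenges are uniform.

*No learner succeeds.* Draw $w^*$ uniformly. Let $E$ be the event that step $n+1$ is not a dummy step and that its counter value exceeds the number of non-dummy steps among the first $n$. Then $\mathbb P[E]\ge\alpha(1-\alpha n/m)\ge\alpha/2$.

On $E$, all transcripts belong to one cycle of the counter. By (U), under either label the last response in $x_{n+1}$ is uniform and independent of $z_1^n$ and of the rest of $x_{n+1}$. Every classifier computed from $z_1^n$ therefore errs with probability $1/2$ given $E$, so $\mathbb E R_n(h_n)\ge\alpha/4$. On the other hand, $R_n(w^*)\le\alpha/(2q)\le\alpha/8$. Hence some $w^*$ forces an expected excess risk of at least $\alpha/8$.

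*Stability.* Call $w$ *right* in a channel if it has the same responses there as $w^*$. Call it *wrong* if the points of that channel accepted by both $w$ and $w^*$ form a chain in the prefix order.

Condition on the whole past, including the counter and the challenges, and on the channel used next. Any hypothesis accepts the negative example with probability at most $1/q$. A wrong hypothesis accepts the positive example for at most one value of the new challenge. So the risk in this channel is within $1/(2q)$ of $0$ for a right hypothesis, and within $1/(2q)$ of $1/2$ for a wrong one. Put
$$\theta(w)=\frac{\alpha}{2j}\,\#\{\text{channels in which }w\text{ is not right}\}.$$
If each $w$ is neither right nor wrong in at most $\nu$ channels, then the process is stable for this $\theta$ with tolerance
$$\frac{\alpha}{2q}+\frac{\nu\alpha}{2j}.\tag{4}$$

*Part (a).* Take $j=1$, $q=2^{2^m}$ and $\mathcal H=\mathbb F_q^{2^m}$, so that $|\mathcal H|=2^{4^m}$. Let $w^{(t)}$ be the first $2^{m-t}$ coordinates of $w$, and let $w^{[t]}$ be the next $2^{m-t}$. The response to $a\in\mathbb F_q$ in round $t$ is $w^{[t]}-aw^{(t)}$. For fixed challenges, $w\mapsto(c_1,\dots,c_m,w^{(m)})$ is a bijection, so (U) holds.

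Suppose that $w\ne w'$ both accept a point of depth $t$, and let $v=w-w'$. Then $v^{[r]}=a_rv^{(r)}$ for $r\le t$. Since $v^{(r-1)}=(v^{(r)},v^{[r]})$, induction shows that $v^{(r)}\ne0$, so $v$ determines $a_r$. The points accepted by both hypotheses thus form a chain, and $\nu=0$.

The set of points accepted by a hypothesis is closed under prefixes, so shattered points are pairwise incomparable. If three points were shattered, a hypothesis accepting all three and one accepting exactly two would share an incomparable pair. Hence $V\le2$. Taking $\alpha=\min\{1,m/(2n)\}$ proves (a).

*Part (b).* Take $m=2n$, and let $q\in[4j,8j)$ be a power of two. Let $F_i$ be the field with $q^{(m+1)^{i-1}}$ elements. A hypothesis is $w=(w_0,\dots,w_j)$ with $w_0\in\mathbb F_q$ and $w_i\in F_i^m$ for $i\ge1$. The prefix $w_{<i}=(w_0,\dots,w_{i-1})$ takes exactly $|F_i|$ values, and we identify it with an element of $F_i$. In round $t$ of channel $i$, the response to $a\in F_i$ is
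$$w_{i,t}-a\,w_{<i}.$$
Each channel thus tests all lower components and hides them behind a one-time pad. For fixed challenges, the map from $w$ to $w_0$ and the responses is a bijection, so (U) holds. Also, $\log|\mathcal H|=(2n+1)^j\log q\le n^{4j}$.

Consider two hypotheses in channel $i$.

- If $w_{<i}\ne w'_{<i}$, their responses coincide for only one challenge per round, so the points accepted by both form a chain.
- If $w_{<i}=w'_{<i}$, then $w'$ accepts a point accepted by $w$ exactly when its depth is less than the first index at which $w_i$ and $w'_i$ differ.

Suppose three points of the channel are shattered, and let $w$ accept all three. They are pairwise incomparable, so any $w'$ that accepts two of them falls under the second case. If it accepts a deepest one, it accepts all three, which contradicts shattering. Summing over the channels gives $V\le2j$.

Finally, let $i$ be the first index with $w_i\ne w_i^*$. Then $w$ is right in the channels below $i$ and wrong in those above $i$, so $\nu=1$. For $\alpha=\min\{1,j\delta\}$, the tolerance (4) is at most $\alpha/j\le\delta$. This proves (b). ∎

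### Proof of Theorem 3

We eliminate the parameters one at a time. This leaves a list of doubly exponential size, which Theorem 1 can handle.

Call a function *$\sigma$-simple* if there are at most $\sigma$ polynomials of degree at most $\sigma$ such that the function is constant on every connected semi-algebraic set on which they all have constant sign.

We use the projection theorem of cylindrical algebraic decomposition (Collins, 1975; Basu et al., 2006, Sections 5.1 and 11.1), in the following form. Given at most $\sigma$ polynomials of degree at most $\sigma$ in $(y,t)$, with $t\in\mathbb R$, there are at most $\sigma^C$ polynomials in $y$ of degree at most $\sigma^C$ with this property. Over any connected semi-algebraic set $Y$ on which the new polynomials have constant sign, there are continuous semi-algebraic functions $\xi_1<\dots<\xi_l$ such that the given polynomials have constant sign on each graph and on each band that the graphs cut out of $Y\times\mathbb R$.

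A finite subset of $\mathbb R$ cuts the line into *cells*, namely its points and the open intervals of its complement.

**Lemma 5.** *Let $\varphi(v,t,z)$ be $\sigma$-simple, with $t\in\mathbb R$. There are at most $\sigma^C$ semi-algebraic functions $\psi_j(v,z',z'')$ such that:*

1. *Their values meet every cell cut out by the finitely many discontinuities of $\varphi(v,\cdot,z')$ and $\varphi(v,\cdot,z'')$.*
2. *Each $\varphi(v,\psi_j(v,z',z''),z)$ is a $\sigma^C$-simple function of $(v,z',z'',z)$.*

*Proof.* Let $\mathcal P$ consist of the polynomials for $\varphi$, with $z'$ or $z''$ substituted for $z$. Let $\mathcal T$ consist of the polynomial $t$, the members of $\mathcal P$, their shifts by $t\mapsto t\pm1$, and the derivatives $\partial_t(PP')$ for $P,P'\in\mathcal P$. For given $(v,z',z'')$, collect the real roots of those members of $\mathcal T$ that do not vanish identically in $t$. There are at most $\sigma^C$ roots. Let $\psi_j$ be the $j$-th smallest, or the largest if there are fewer than $j$.

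Every discontinuity is a root of a member of $\mathcal P$ that does not vanish identically in $t$. Rolle's theorem supplies a collected root between any two such roots. The shifts and the polynomial $t$ cover the unbounded cells. This proves the first claim.

For the second, apply the projection theorem to $\mathcal T$ together with the polynomials for $\varphi(v,t,z)$. Over each set $Y$, the function $\psi_j$ coincides with one of the $\xi$'s. Its graph is connected, and the polynomials for $\varphi$ have constant sign on it. ∎

*Proof of Theorem 3.* Cut the first half of the data into $p$ batches of length $m=\lfloor n/(2p)\rfloor$. Apply Lemma 5 to the loss with $t=w_p$. Choose $z',z''$ from the first batch and an index $j$, and substitute $\psi_j$ for $w_p$. Repeat with $w_{p-1}$ and the second batch, treating the observations already chosen as part of $v$, and so on. After $p$ steps all parameters are determined. All possible choices together give a list of at most $(m^2\sigma^{C^p})^p$ hypotheses.

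Fix $w^*$ with $\theta(w^*)\le\inf\theta+1/n$, and put $\varepsilon=\log(4p/\eta)/m$. To a partial sequence of choices, associate the hypothesis in which the remaining free parameters take their values from $w^*$. We show that, given the earlier batches and choices, with probability at least $1-2e^{-\varepsilon m}$ some next choice increases $\theta$ of this hypothesis by at most $2\delta+\varepsilon$.

Let $w(t)$ be the curve of hypotheses obtained by varying the parameter that is eliminated next, and let $t^*$ be its value in $w^*$. Call $t$ *bad* if $\theta(w(t))>\theta(w(t^*))+2\delta+\varepsilon$.

Suppose there are bad points above $t^*$. Let $t^+$ be their infimum, and take bad points $t_1\ge t_2\ge\cdots$ converging to $t^+$. By stability, at each step $w(t_l)$ and $w(t^*)$ disagree on the new observation $z$ with conditional probability more than $\varepsilon$. In that case $t\mapsto\ell(w(t),z)$ has a discontinuity in $[t^*,t_l]$. Each $z$ has finitely many discontinuities, so letting $l\to\infty$ shows that a discontinuity in $[t^*,t^+]$ has conditional probability at least $\varepsilon$.

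Except with probability $e^{-\varepsilon m}$, the batch therefore contains an observation $z'$ with such a discontinuity. If there are no bad points above $t^*$, any $z'$ will do. Choose $z''$ in the same way for the points below $t^*$. The cell of $t^*$ then contains no bad point, and by Lemma 5 it contains some $\psi_j$.

Hence, with probability at least $1-\eta/2$, the list contains a $w$ with $\theta(w)\le\theta(w^*)+p(2\delta+\varepsilon)$. The double logarithm of its size is at most $C(p+\log\log\sigma+\log\log n)$, so its parameter $\kappa$ is at most $Cp$.

Apply (2) to this list and the second half of the data, with confidence $\eta/2$. The assumption on $n$ gives both the condition for (2) and $p\varepsilon\le C\sqrt{\Lambda/n}$. The learner of Theorem 1 depends on the list only through its set of loss patterns, so the whole procedure is measurable. ∎

### Proof of Corollary 1

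Fix a cube that is visited with positive probability. Let $\theta$ be $\bar R$ evaluated at its center, and let $\delta=\gamma+L_Rb$. The visits to the cube are stopping times, so the observations that follow them form a $(\theta,\delta)$-stable process. If the visits cease, we continue this process with independent draws from a fixed distribution whose risk is within $\delta$ of $\theta$.

For every cube and every $n\ge2$, run the learner of (2) or of Theorem 3 on the first $n$ of these observations, with confidence $\eta/(Mn^2)$. The failure probabilities sum to at most $\eta$. At time $N$, output the result for the current cube and $n=n_N$. Since $|R_N-\theta|\le\delta$, the first bound follows. If $n_N$ is too small for the theorem in question, the last term of the bound is at least one and any output will do.

For a stationary process and $d\le t\le N$, the count $n_N$ stochastically dominates $n_t$. So for every non-increasing $\phi$,
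$$\mathbb E\phi(n_N)\le\frac1{N-d+1}\,\mathbb E\sum_{t=d}^N\phi(n_t).$$
At the successive visits to one cube, $n_t$ equals $0,1,2,\dots$. Therefore
$$\sum_{t=d}^N(n_t+1)^{-1/2}\le2\sqrt{MN},\qquad\sum_{t=d}^N(n_t+1)^{-1}\le M(1+\log N).$$
This gives the second bound. ∎

## 5 An example

Empirical risk minimization cannot replace the learner of Theorem 1. We show this with a variant of the bisection sequence of online learning (Littlestone, 1988; Dawid and Tewari, 2022).

Fix $m$ and $0<r\le1$. Let $\mathcal H$ consist of the thresholds $\mathbb I[x\ge w]$, where $w=r/4$ or $w$ is the center of one of $2^m$ equal subintervals of $[r/2,r]$. Then $V=1$.

The process maintains an interval $I\subseteq[r/2,r]$ and draws a fair label $y$ at each step. With probability $1/3$ it emits $x=yr/4$. Otherwise it emits the midpoint of $I$ and keeps the half of $I$ whose thresholds classify this example correctly. After $m$ halvings, $I$ is reset to $[r/2,r]$. We start the process in its stationary distribution.

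At every step, the conditional risk is $1/3$ for $w=r/4$ and $1/2$ for all other thresholds, so $\delta=0$. Let $N=m/100$ be large. With probability at least $0.99$, no reset occurs in the sample. A threshold in the final interval then errs only on the positive examples of the first kind, about $1/6$ of the sample, while $w=r/4$ errs on about $1/3$. So with high probability, empirical risk minimization has excess risk $1/6$ after order $\log|\mathcal H|$ observations. Theorem 1 needs only about $\log m$ of them.

The kernel estimator of Zimin and Lampert (2015) fails in the same way. Store the labels as $0$ and $r$. For any prescribed history length $d\le N/2$, any bandwidth, and any continuous kernel that is positive at the origin, its weights become uniform as $r\to0$.

## 6 Discussions

For a class with $p$ parameters stored in $\beta$ bits each, $\log|\mathcal H|$ is of order $p\beta$. The sample size required by sequential bounds can grow linearly with $\beta$, while that of Theorem 1 grows only polylogarithmically. Theorem 3 removes the dependence on the precision entirely, provided that stability holds for all real parameter values.

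Stability of all hypotheses, and not only of the best one, is what the proof relies on. A substitute is tested on a single block, and stability carries that evidence to all later times. Theorem 2(b) shows that a tolerance of $\delta$ in this transfer can be exploited once for every factor $n^{O(1)}$ in the description length, until the VC dimension is used up.

Definition 1 concerns the risk given the full history. For non-Markov processes it is therefore not implied by Lipschitz continuity of the finite-history risk alone, and the difference enters through $\gamma$. A $\delta$-stable process is $(d,0,\delta)$-robust, so Theorem 2(b) also shows that the factor in front of $\gamma$ cannot be an absolute constant.

Our results are statistical. The learner of Lemma 4 is the solution of a finite but very large linear program, and we make no claim of computational efficiency.

## 7 Conclusion and possible extensions

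Robustness alone suffices for conditional risk minimization over finite and semi-algebraic classes. For a fixed VC dimension and small variation of the risk, the price of arbitrary dependence is $\log\log|\mathcal H|$. A variation of size $\delta$ costs $\min\{V,\kappa\}\delta$ in excess risk, and this is optimal.

Several questions remain open. We have not determined the best power of $V$ in front of $\log\log|\mathcal H|$, or whether the logarithm in $\sqrt{V\log n/n}$ is needed. We also do not know whether the factor $p$ in Theorem 3 is optimal. Finally, it would be valuable to obtain Theorem 1 with an efficient algorithm for concrete classes.
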